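\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Dat}{\mathbb{D}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\At}{\mathit{At}}
\newcommand{\TT}{\mathtt{tt}}
\newcommand{\FF}{\mathtt{ff}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Down}{\mathord{\downarrow}}
\newcommand{\Up}{\mathord{\uparrow}}
\newcommand{\muf}{\mu^{\downarrow}}
\newcommand{\mufo}{\mu^{\downarrow}_{\mathrm{d}\omega}}
\newcommand{\rk}{\mathrm{rk}}
\renewcommand{\abstractname}{Summary}

\title{The Largest Robust Subclass of Guarded Mu-Calculus with the
Freeze Quantifier Equivalent to B\"uchi Register Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

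\begin{document}
\maketitle

\begin{abstract}
A register automaton (RA) reads words over an infinite data domain and
compares data values for equality. Takata, Onishi, Senda and Seki showed
that B\"uchi RA are equivalent to a subclass of $\mu$-calculus with the
freeze quantifier in which one side of every conjunction speaks only about
the current position. We determine how far this restriction can be relaxed.
We consider guarded future-time systems of equations on infinite data words,
with arbitrary conjunction and arbitrary alternation of fixed points. A class
of systems is called robust if it is closed under unfolding equations and
under masking subformulas by atomic propositions. We prove that there is a
largest robust class whose members are all equivalent to B\"uchi RA. It is
defined by three forbidden patterns, which can be detected in polynomial
time. If the automata may guess data values, the largest such class is
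obtained by forbidding only two of the three. In both cases a system with $n$
equations and $k\ge1$ registers is transformed into an automaton with
$2^{O(nk)}$ registers, and some systems require $2^{\Omega(nk)}$.
\end{abstract}

\section{Introduction}

Register automata (RA)~\cite{KF94} are a standard model of systems that store
and compare data values. Their emptiness problem is decidable and they are
closed under intersection. One can therefore search a model for a bad
behavior whenever the description of that behavior can be transformed into a
B\"uchi RA. Natural languages for such descriptions are linear temporal logic
(LTL) with the freeze quantifier~\cite{DL09} and $\mu$-calculus with the
freeze quantifier ($\muf$-calculus)~\cite{JL07}. These logics are too strong,
however: on infinite words, satisfiability is undecidable already for one
register~\cite{DL09}. This raises the question of which formulas can be
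transformed.

Takata, Onishi, Senda and Seki answered it for disjunctive formulas, first on
finite words~\cite{TOSS23} and then on infinite words~\cite{TOSS24}. Their
$\mufo$-calculus is equivalent to B\"uchi RA. Its variables correspond to the
states of an automaton, so it has no conjunction of two temporal formulas,
and its fixed points follow a B\"uchi condition. Earlier, Demri, Lazi\'c and
Nowak~\cite{DLN07} had obtained decidability for flat formulas, where the
freeze quantifier may not occur in the repeated argument of a temporal
operator. More recently, Pi\'orkowski~\cite{Pio26} characterized RA by a
scoped monadic second-order logic, with variants for guessing and for
infinite words. Frank et al.~\cite{FHMSU24} showed that alternation can be
almost completely removed in a different model, based on name allocation.
Each of these works gives a restriction that suffices. To our knowledge, no
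restriction on $\muf$-calculus has been shown to be both sufficient and
necessary.

In this paper we give one. We start from all guarded future-time systems of
equations, with no restriction on conjunction or on the mutual dependence of
least and greatest fixed points. We identify four types of patterns in the
dependency graph of a system, whose simplest instances are
\[
 \G\Down_1\X\,\G\Up_1,\qquad
 \G\Down_1\X\,\F\neg\Up_1,\qquad
 \G\Down_1\X\,\F\Up_1,\qquad
 \G\Down_1\X\,\G\neg\Up_1 .
\]
A system is \emph{frugal} if all its patterns are of the first type, and
\emph{weakly frugal} if they are all of the first two types. We prove the
following.
\begin{itemize}
\item Frugal systems are equivalent to B\"uchi RA, and weakly frugal systems
can be transformed into B\"uchi RA with guessing
(Theorems~\ref{th:to} and~\ref{th:from}). The guarded systems of
$\mufo$-calculus are a special case in which no pattern occurs.
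\item Call a class \emph{robust} if it is closed under unfolding equations
and under replacing a subformula $\psi$ by $\psi\land p$ or $\psi\lor\neg p$,
for an atomic proposition $p$. Each of our two classes is robust and contains
every robust class that can be transformed into the respective automata
(Theorem~\ref{th:max}).
\item For $n$ equations and $k\ge1$ registers, the transformation uses
$2^{O(nk)}$ registers. There are frugal systems that need $2^{\Omega(nk)}$,
even if guessing is allowed (Theorem~\ref{th:lower}). In particular, frugal
systems are exponentially more succinct than $\mufo$-calculus.
\end{itemize}
The second item concerns classes. A single system that is not frugal may
still be equivalent to an automaton, for instance because it is
unsatisfiable.

The main difficulty, absent from~\cite{TOSS24}, is that a frugal system can
have unboundedly many pending obligations, all holding different data values.
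A bound on their number, as used for alternating timed automata
in~\cite{BSV25}, is thus not available. For timed logics, obligations have
also been merged into intervals~\cite{BEG13} or discarded as
redundant~\cite{KMMP23} by means of the order on clock values, but our data
domain has no order. We show instead that sufficiently many obligations can
be merged into a product of singletons and cofinite sets, and that this can
be done without losing the progress made on least fixed points.

\section{Preliminaries}

We write $[n]$ for $\{1,\ldots,n\}$. Fix a countably infinite set $\Dat$ of
\emph{data values} and an element $\bot\in\Dat$. For a finite set $\At$ of
atomic propositions, a \emph{data word} is an infinite sequence
$w=(b_1,d_1)(b_2,d_2)\ldots$ with $b_i\subseteq\At$ and $d_i\in\Dat$. An
\emph{assignment} to $k$ registers is a tuple $\theta\in\Dat^k$. The
assignment $\theta[R\gets d]$ has value $d$ on $R\subseteq[k]$ and agrees with
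$\theta$ elsewhere.

The \emph{literals} are $\TT$, $\FF$, $p$, $\neg p$, $\Up_r$ and $\neg\Up_r$,
where $p\in\At$ and $r\in[k]$. At position $i$ under $\theta$, the literal
$p$ holds if $p\in b_i$, and $\Up_r$ holds if $\theta(r)=d_i$. Constants and
negation have their usual meaning. A \emph{basic formula} is a conjunction of
literals.

Paths in a graph may repeat vertices and edges, and a \emph{cycle} is a
nonempty path that ends where it starts. We view a set of paths with a common
start as the tree of their prefixes. If a finite binary tree has at most $t$
branching nodes on each branch, then it has at most $2^t$ leaves.

\section{Frugal $\mu$-calculus with the freeze quantifier}

We present formulas as systems of equations, and specify the nesting of fixed
points by priorities. Even priorities stand for greatest fixed points and odd
ones for least fixed points.

\begin{definition}
A \emph{system} $\sigma$ consists of a finite set $\Var$ of variables, a
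\emph{main variable} $V_0$, and, for each $V\in\Var$, an integer
\emph{priority} $\Omega(V)\ge0$ and an equation $V=\sigma(V)$ of one of the
forms
\[
 V=\ell,\qquad V=V'\lor V'',\qquad V=V'\land V'',\qquad
 V=\X V',\qquad V=\Down_R V',
\]
where $\ell$ is a literal and $R\subseteq[k]$. The \emph{graph} of $\sigma$
has an edge from $V$ to $V'$ for each occurrence of $V'$ in $\sigma(V)$. An
edge arising from $\X V'$ is an \emph{$\X$-edge}. We require that every
variable is reachable from $V_0$ and that $\sigma$ is \emph{guarded}, that
is, every cycle contains an $\X$-edge.
\end{definition}

Throughout, $n=|\Var|$ and $m=2^n$. A nested right-hand side abbreviates
several equations, with a new variable of priority $0$ for each proper
subformula that is not a variable. The formula $\G\psi$ stands for
$V=\psi\land\X V$ with priority $0$, and $\F\psi$ stands for
$V=\psi\lor\X V$ with priority $1$.

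An edge arising from $\Down_RV'$ \emph{writes} the registers in $R$. A path
\emph{writes} $r$ if one of its edges does, and otherwise it \emph{keeps}
$r$. Let $|\pi|$ be the number of $\X$-edges of a finite path $\pi$. If $\pi$
is nonempty, let $\Omega(\pi)$ be the greatest priority of the source of one
of its edges.

We use the standard game semantics of $\mu$-calculus~\cite{BW18}. Fix a word
$w$. A path is \emph{executed} from a pair $(i,\theta)$ edge by edge: an
$\X$-edge increments $i$, an edge arising from $\Down_RV'$ replaces $\theta$
by $\theta[R\gets d_i]$, and other edges change nothing. A \emph{play} is a
path that is infinite or ends in a literal, that is, in a variable whose
right-hand side is a literal. A finite play is \emph{won at $(i,\theta)$} if
its literal holds after the execution. An infinite play is \emph{won} if the
greatest priority occurring infinitely often on it is even.

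\begin{definition}
An \emph{$\exists$-strategy} from $V$ is a nonempty prefix-closed set $s$ of
finite paths from $V$ with the following property. If $\pi\in s$ ends in a
disjunction, then $s$ contains exactly one extension of $\pi$ by an edge, and
otherwise it contains all of them. A \emph{$\forall$-strategy} is defined in
the same way with conjunction in place of disjunction. The \emph{plays of
$s$} are those whose finite prefixes all lie in $s$. An $\exists$-strategy
\emph{wins at $(i,\theta)$} if all its plays are won there. We write
$w\models\sigma$ if some $\exists$-strategy from $V_0$ wins at $(1,\bot^k)$.
\end{definition}

An $\exists$-strategy and a $\forall$-strategy from the same variable have
exactly one play in common.

We now define the subclasses. The conditions are in the spirit of the
criteria of Weber and Seidl~\cite{WS91} for unbounded ambiguity of finite
automata.

\begin{definition}\label{def:pattern}
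A \emph{fork} is a pair $(\gamma,\pi)$ of a cycle and a nonempty finite path
that start from the same variable with different edges. It is an
\emph{$\land$-fork} or an \emph{$\lor$-fork} according to the equation of
that variable.

A register $r$ is \emph{crowded} at $V$ if there are an $\land$-fork
$(\gamma,\pi)$, a cycle $\lambda$ starting at the end of $\pi$, and a path
$\pi'$ from the end of $\pi$ to $V$, such that
\[
 \gamma\pi\text{ writes }r\qquad\text{and}\qquad\lambda\pi'\text{ keeps }r.
\]
The tuple $(\gamma,\pi,\lambda,\pi')$ is a \emph{pattern} if, in addition,
$(\lambda,\pi')$ is a fork and $\sigma(V)$ is $\Up_r$ or $\neg\Up_r$. Its
\emph{type} is given by the following table.
\[
\begin{array}{c|cc}
 & \sigma(V)=\Up_r & \sigma(V)=\neg\Up_r\\ \hline
 (\lambda,\pi')\text{ is an $\land$-fork} & \G\Up & \G\neg\Up\\
 (\lambda,\pi')\text{ is an $\lor$-fork} & \F\Up & \F\neg\Up
\end{array}
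\]
A system is \emph{frugal} if every pattern in it has type $\G\Up$. It is
\emph{weakly frugal} if every pattern has type $\G\Up$ or $\F\neg\Up$.
\end{definition}

Intuitively, the first fork creates many obligations with different values in
$r$, and the second compares each value with many later positions. Once $r$
and the first edges of the two forks are fixed, the existence of a pattern is
a matter of graph reachability. Both properties are therefore decidable in
polynomial time. We will also use this consequence of the definition:
\begin{equation}\label{eq:crowded}
 \text{if $r$ is crowded at $V$ and a path from $V$ to $V'$ keeps $r$, then
 $r$ is crowded at $V'$.}
\end{equation}

\begin{example}\label{ex:old}
A guarded system of $\mufo$-calculus~\cite{TOSS24} is a system in our sense,
with priority $2$ on its $\omega$-variables and priority $1$ on its other
variables. One side of each conjunction is a basic formula, from which no
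cycle is reachable. In Definition~\ref{def:pattern}, both edges of the first
fork lead to cycles. Hence no register is crowded and the system is frugal.

Flat formulas are also frugal. In their negation normal form, no freeze
quantifier occurs on the left of an until or on the right of a release, so in
the usual translation into equations no $\land$-fork writes a register.
Finally, the conjunction and the disjunction of two frugal systems over
disjoint variables are frugal, because the new main variable lies on no
cycle.
\end{example}

\begin{example}\label{ex:cover}
Consider
\[
 \G\Bigl(\neg p_1\lor\Down_1\X\Down_2\X\,
 \G\bigl(\neg p_2\lor\Up_1\lor\Up_2\lor\X(\Up_1\lor\Up_2)\bigr)\Bigr),
\]
where $\Down_r$ means $\Down_{\{r\}}$. A position $i$ satisfying $p_1$
declares an edge $\{d_i,d_{i+1}\}$. At each position $j$ satisfying $p_2$,
the set $\{d_j,d_{j+1}\}$ must be a vertex cover of all edges completed
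before $j$. Every edge creates an obligation that remains forever, and both
registers are crowded at the inner $\G$. The system is nevertheless frugal.
The formula $\G(\neg p_1\lor\Down_1\F(p_2\land\neg\Up_1))$ is weakly frugal
but not frugal.
\end{example}

We close this section with two counting lemmas, one for crowded registers and
one for the others. A \emph{positive $r$-test} is a finite play that keeps
$r$ and ends in $\Up_r$. A \emph{negative $r$-test} keeps $r$ and ends in
$\neg\Up_r$.

\begin{lemma}\label{lem:tests}
Let $\sigma$ be weakly frugal and let $r$ be crowded at $V$.
\begin{enumerate}
\item[(i)] A $\forall$-strategy from $V$ contains at most $m$ positive
$r$-tests.
\item[(ii)] An $\exists$-strategy from $V$ contains at most $m$ negative
$r$-tests.
\item[(iii)] If $\sigma$ is frugal, there is no negative $r$-test from $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\gamma,\pi,\lambda,\pi')$ witness that $r$ is crowded at $V$.

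(i) Take finitely many positive $r$-tests in a $\forall$-strategy. Their tree
branches only at disjunctions. Suppose that two branching nodes $\xi$ and
$\xi\lambda_1$ on one branch end in the same variable. One of the tests has
the form $\xi\pi_1$, where $\pi_1$ and $\lambda_1$ start with different
edges. Then $(\gamma,\pi\pi'\xi,\lambda_1,\pi_1)$ is a pattern of type
$\F\Up$, which is excluded. So each branch has at most $n$ branching nodes,
and there are at most $2^n$ tests.

(ii) The same argument applies, with conjunctions and the type $\G\neg\Up$.

(iii) Let $\xi$ be a negative $r$-test from $V$. The path $\pi'\xi$ ends in a
literal, so it is not a prefix of $\lambda^\omega$. Write
$\pi'\xi=\xi_1\xi_2$, where $\xi_1$ is its longest common prefix with
$\lambda^\omega$. We have $\lambda^\omega=\xi_1\lambda_1^\omega$ for a
rotation $\lambda_1$ of $\lambda$. Then $(\gamma,\pi\xi_1,\lambda_1,\xi_2)$
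is a pattern of type $\G\neg\Up$ or $\F\neg\Up$.
\end{proof}

Two paths \emph{split at a conjunction} if neither is a prefix of the other
and their longest common prefix ends in a conjunction.

\begin{lemma}\label{lem:values}
Let $H$ be a finite set of paths from $V_0$ to $V$ with the same number of
$\X$-edges, any two of which split at a conjunction. Suppose that $r$ is not
crowded at $V$. Then on any word, the executions of these paths from
$(1,\bot^k)$ leave at most $B=4^n+n+1$ different values in $r$.
\end{lemma}
\begin{proof}
A path that keeps $r$ leaves $\bot$. For any other path, the value is
determined by its \emph{age}, the number of $\X$-edges after the last edge
writing $r$. Form $H'\subseteq H$ by choosing one path for each age of at
least $n$ that occurs. It suffices to show $|H'|\le4^n$.

Of two paths in $H'$, at least one writes $r$ after they split, since
otherwise their ages would be equal. That path has at least $n$ $\X$-edges
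after the branching node, and hence so does every path of $H'$ through this
node. Moreover, the last $n$ edges of a path in $H'$ keep $r$ and contain a
cycle. The part of such a path after a branching node therefore has the form
$\pi\lambda\pi'$, where $\pi$ is nonempty, $\lambda$ is a cycle, and
$\lambda\pi'$ keeps $r$.

Suppose that three branching nodes $\xi_1$, $\xi_2=\xi_1\gamma_1$ and
$\xi_3=\xi_2\gamma_2$ on one branch end in the same variable. For $j=1,2$,
choose a path $\eta_j\in H'$ that leaves $\xi_j$ by the edge not taken by
$\gamma_j$, and write $\eta_j=\xi_j\pi_j\lambda_j\pi'_j$ as above. Then
$(\gamma_j,\pi_j)$ is an $\land$-fork. Since $r$ is not crowded at $V$, the
path $\gamma_j\pi_j$ keeps $r$. Thus $\eta_1$ and $\eta_2$ split at $\xi_1$
and neither writes $r$ afterwards, a contradiction. So each branch has at
most $2n$ branching nodes.
\end{proof}

\section{B\"uchi register automata}

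We use the automata of~\cite{TOSS24}, omitting $\varepsilon$-rules, which can
be eliminated. We also use their extension by guessing~\cite{KZ10,Pio26}.

\begin{definition}
A \emph{B\"uchi register automaton} (BRA) with $K$ registers has a finite set
of states, an initial state $q_0$, a set of accepting states, and finitely
many rules $(q,\phi,R)\to q'$, where $\phi$ is a basic formula and
$R\subseteq[K]$. On reading position $i$, this rule leads from $(q,\theta)$
to $(q',\theta[R\gets d_i])$ if $\phi$ holds at $i$ under $\theta$.

A \emph{guessing BRA} (GBRA) has rules $(q,b,\chi)\to q'$ instead, where
$b\subseteq\At$ and $\chi$ is a Boolean combination of equalities among
$2K+1$ variables. This rule leads from $(q,\theta)$ to $(q',\theta')$ if
$b=b_i$ and $\chi(\theta,d_i,\theta')$ holds.

In both models, a word is accepted if it has a run from $(q_0,\bot^K)$ that
visits accepting states infinitely often. An automaton is \emph{equivalent}
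to $\sigma$ if it accepts exactly the words $w$ with $w\models\sigma$.
\end{definition}

Every BRA can be written as a GBRA with the same registers. The next two
facts are standard.

\begin{lemma}\label{lem:noguess}
Suppose that in every transition of a GBRA with $K$ registers, each new
register value is an old register value or the input value. Then a BRA with
$K$ registers and at most $K^K$ times as many states accepts the same words.
\end{lemma}
\begin{proof}
The BRA keeps in its state a map $f:[K]\to[K]$ such that the value of the
simulated register $r$ is in register $f(r)$, and $f(r)=f(r')$ exactly when
the simulated values are equal. Initially $f$ is constant. A basic formula
determines $b_i$ and which of the simulated values equal $d_i$. The BRA
chooses an old register or the input as the source of each new value. It then
knows all the equalities needed to evaluate $\chi$ and to update $f$. If
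$d_i$ has to be stored and differs from all old values, at most $K-1$ old
values survive, so a register is available for it.
\end{proof}

\begin{lemma}\label{lem:swap}
Suppose that in an accepting run of a GBRA on $w$, no register holds $x$ or
$y$ just after position $t$ is read. Then the GBRA accepts the word obtained
from $w$ by exchanging $x$ and $y$ at all positions greater than $t$.
\end{lemma}
\begin{proof}
Apply the exchange to the rest of the run. It preserves all equalities and
fixes the assignment reached after position $t$.
\end{proof}

\section{Transformation from frugal systems into B\"uchi RA}

\begin{theorem}\label{th:to}
Let $\sigma$ be a weakly frugal system with $n$ variables and $k\ge1$
registers. One can construct an equivalent GBRA with $2^{O(nk)}$ registers
and $2^{2^{O(nk)}}$ states. If $\sigma$ is frugal, one can construct an
equivalent BRA within the same bounds.
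\end{theorem}

We derive Theorem~\ref{th:to} from Lemmas~\ref{lem:rank}--\ref{lem:complete}.
Fix a weakly frugal $\sigma$. Registers that occur in no literal can be
deleted, so we assume $k\le n$.

To measure progress on least fixed points, we use the signatures of Streett
and Emerson~\cite{SE89}. A \emph{signature} is a tuple of countable ordinals
indexed by the odd priorities in decreasing order. Signatures are well ordered
by the lexicographic order $\le$. For a priority $c$, let $\le_c$ and $<_c$
compare, lexicographically, only the components whose index is at least $c$.
We write $x\lhd_c y$ for $x\le_c y$ when $c$ is even, and for $x<_c y$ when
$c$ is odd.

A \emph{measure} on an $\exists$-strategy $s$ is a map $\rho$ from $s$ to
signatures such that $\rho(\pi e)\lhd_{\Omega(e)}\rho(\pi)$ whenever
$\pi e\in s$ and $e$ is an edge. The \emph{rank} $\rk(s)$ is the least value
that a measure on $s$ gives to the empty path. For $\pi\in s$, let
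$s/\pi=\{\xi\mid\pi\xi\in s\}$.

\begin{lemma}\label{lem:rank}
Let $s,s_1,\ldots,s_M$ be $\exists$-strategies from $V$ whose infinite plays
are all won. Then their ranks are defined, and the following hold.
\begin{enumerate}
\item[(i)] $\rk(s/\pi)\lhd_{\Omega(\pi)}\rk(s)$ for every nonempty
$\pi\in s$.
\item[(ii)] If $s\subseteq s_1\cup\cdots\cup s_M$, then
$\rk(s)\le\max_j\rk(s_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For odd $c$, define a relation on $s$ by $\pi\xi\prec_c\pi$ whenever $\xi$ is
nonempty and $\Omega(\xi)=c$. It is well founded, since an infinite
descending chain would give a play that is not won. Let component $c$ of
$\rho(\pi)$ be the ordinal height of $\pi$ in $\prec_c$. If $\Omega(e)\le c$,
everything below $\pi e$ is below $\pi$. If $\Omega(e)=c$, then also
$\pi e\prec_c\pi$. Hence $\rho$ is a measure.

(i) Take a measure $\rho$ attaining $\rk(s)$, and let $c=\Omega(\pi)$. Along
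$\pi$ it never increases with respect to $\le_c$, and if $c$ is odd it
decreases strictly at least once. Also $\rk(s/\pi)\le\rho(\pi)$, because
$\xi\mapsto\rho(\pi\xi)$ is a measure on $s/\pi$.

(ii) Let $\rho_j$ attain $\rk(s_j)$, and put
$\rho(\pi)=\max\{\rho_j(\pi)\mid\pi\in s_j\}$ for $\pi\in s$. If the maximum
for $\pi e$ is attained by $j$, then $\pi\in s_j$ and
$\rho(\pi e)=\rho_j(\pi e)\lhd_{\Omega(e)}\rho_j(\pi)\le\rho(\pi)$. So $\rho$
is a measure on $s$.
\end{proof}

A \emph{box} is a set $\beta=\beta_1\times\cdots\times\beta_k\subseteq\Dat^k$
in which each factor is a singleton $\{d\}$ or a set $\Dat\setminus Y$ with
$|Y|\le m$. The box \emph{mentions} these values $d$ and the elements of
these sets $Y$. It is \emph{plain} if all the sets $Y$ are empty. We identify
an assignment with the box that contains only that assignment.

For the next two lemmas, fix a word $w$, a position $i$ and a variable $V$. A
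box $\beta$ is \emph{good} if a single $\exists$-strategy from $V$ wins at
$(i,\theta)$ for all $\theta\in\beta$. The least rank of such a strategy is
denoted by $\rk(\beta)$. Each $\theta$ in a good box $\beta$ is good and
satisfies $\rk(\theta)\le\rk(\beta)$. The following lemma is the central step
of the proof.

\begin{lemma}\label{lem:merge}
Let $J$ be a nonempty set of registers crowded at $V$, and let $M=km+1$. Let
$\theta_1,\ldots,\theta_M$ be good assignments that agree outside $J$ and are
pairwise different in every register of $J$. Then there is a good box $\beta$
such that $\beta_r=\{\theta_1(r)\}$ for $r\notin J$, $\beta_r$ is cofinite for
$r\in J$, and $\rk(\beta)\le\max_j\rk(\theta_j)$. If $\sigma$ is frugal,
$\beta$ can be chosen plain.
\end{lemma}
\begin{proof}
Let $s_j$ win at $(i,\theta_j)$ and have rank $\rk(\theta_j)$. Obtain $U$ from
$s_1\cup\cdots\cup s_M$ by deleting the positive $r$-tests for all $r\in J$.
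We claim that $U$ includes an $\exists$-strategy from $V$.

Suppose not. By the determinacy of safety games, there is a
$\forall$-strategy $\tau$ each of whose plays has a prefix outside $U$. The
play common to $\tau$ and $s_j$ has all its finite prefixes in $s_j$, so it
must be a positive $r_j$-test for some $r_j\in J$. It is won at
$(i,\theta_j)$, so the data value at the position where it ends is
$\theta_j(r_j)$. The play determines both this register and this position.
Since the assignments differ in every register of $J$, the $M$ plays are
distinct. But $\tau$ contains at most $km$ such tests by
Lemma~\ref{lem:tests}(i). This proves the claim.

Let $s\subseteq U$ be an $\exists$-strategy, and for $r\in J$ put
\[
 Y_r=\{d_{i+|\pi|}\mid\pi\in s\text{ is a negative $r$-test}\},
 \qquad\beta_r=\Dat\setminus Y_r .
\]
By Lemma~\ref{lem:tests}(ii) and (iii), $|Y_r|\le m$, and $Y_r$ is empty if
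$\sigma$ is frugal.

We check that $s$ wins at $(i,\theta)$ for each $\theta\in\beta$. The sets
$s_j$ are prefix-closed and finite in number, so each play of $s$ is a play
of some $s_j$, and is won at $(i,\theta_j)$. As $\theta$ and $\theta_j$ agree
outside $J$, the outcome at $(i,\theta)$ is the same unless the play is an
$r$-test with $r\in J$. Such a test in $s$ is negative, and it is won because
$\theta(r)\notin Y_r$. The bound on the rank follows from
Lemma~\ref{lem:rank}(ii).
\end{proof}

A \emph{$V$-box} is a box whose factors are singletons at all registers not
crowded at $V$. The tuple of the values at these registers is its
\emph{base}. The induction in the next proof follows that of the sunflower
lemma~\cite{ER60}.

\begin{lemma}\label{lem:cover}
Let $z=k(k+1)m+1$ and $C=z^k$. For each base $u$ there is a set $\Gamma$ of
at most $C$ good $V$-boxes with base $u$ such that every good assignment
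$\theta$ with base $u$ lies in some $\kappa\in\Gamma$ with
$\rk(\kappa)\le\rk(\theta)$. If $\sigma$ is frugal, the boxes can be chosen
plain.
\end{lemma}
\begin{proof}
We prove a more general statement. Let $J$ be any set of registers crowded at
$V$, and let $u$ give values to the registers outside $J$. Then the good
assignments extending $u$ can be covered in the required way by at most
$z^{|J|}$ good boxes whose factors outside $J$ are the singletons given by
$u$. If $J$ is empty, we take $u$ if it is good, and nothing otherwise.

Let $J$ be nonempty. For $j=1,\ldots,M$, choose $\theta_j$ of least rank
among the good assignments that extend $u$ and differ from each of
$\theta_1,\ldots,\theta_{j-1}$ in every register of $J$. Stop early if there
is no candidate. If all $M$ assignments are found, let $\beta$ be the box of
Lemma~\ref{lem:merge}, with $\beta_r=\Dat\setminus Y_r$ for $r\in J$.
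Otherwise let $Y_r=\emptyset$. For $r\in J$, let $Z_r$ consist of $Y_r$ and
the values $\theta_j(r)$ of the chosen assignments with $j<M$. Then
$|Z_r|\le(k+1)m$.

Consider a good $\theta$ extending $u$. Suppose first that
$\theta(r)\notin Z_r$ for all $r\in J$. Then $\theta$ is a candidate in each
of the $M$ rounds. Hence $\beta$ exists, $\theta\in\beta$, and
$\rk(\beta)\le\max_j\rk(\theta_j)\le\rk(\theta)$. The other assignments are
covered by applying the induction hypothesis, for each $r\in J$ and
$d\in Z_r$, to $J\setminus\{r\}$ and the extension of $u$ by $r\mapsto d$.
In total we use at most $1+(z-1)z^{|J|-1}\le z^{|J|}$ boxes.
\end{proof}

We now describe what the automaton will guess and check. An
\emph{obligation} is a pair $(V,\beta)$, where $\beta$ is a $V$-box. A
\emph{move} from $V$ is obtained from an $\exists$-strategy from $V$ by
cutting every path just after its first $\X$-edge. By guardedness, moves are
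finite and there are finitely many of them. The paths of a move that end with
an $\X$-edge are its \emph{exits}. The move is \emph{valid} for $(V,\beta)$
at position $i$ if each play in it without an $\X$-edge is won at
$(i,\theta)$ for all $\theta\in\beta$. An exit $\pi$ ending in $V'$ yields
the \emph{successor} $(V',\beta')$, where $\beta'_r=\{d_i\}$ if $\pi$ writes
$r$, and $\beta'_r=\beta_r$ otherwise. By~\eqref{eq:crowded}, the successor
is an obligation. Validity and successors depend on $w$ only through
$(b_i,d_i)$.

\begin{definition}
A \emph{tableau} for $w$ consists of finite lists $O_1,O_2,\ldots$ of
obligations and sets $E_1,E_2,\ldots$ of \emph{links}. A link in $E_i$ is a
triple $(a,c,a')$ of an index into $O_i$, a priority of $\sigma$, and an
index into $O_{i+1}$. The only entry of $O_1$ is $(V_0,\{\bot^k\})$, and the
following conditions hold.
\begin{enumerate}
\item[(T1)] Each entry $a$ of $O_i$ has a valid move at $i$ such that, for
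every exit $\pi$ with successor $(V',\beta')$ and every $\theta\in\beta'$,
some link $(a,\Omega(\pi),a')\in E_i$ leads to an entry $(V',\kappa)$ with
$\theta\in\kappa$.
\item[(T2)] For every infinite chain of links $(a_i,c_i,a_{i+1})\in E_i$,
$i\ge1$, the greatest priority occurring infinitely often among the $c_i$ is
even.
\end{enumerate}
The tableau is \emph{guess-free} if, for all $i$, each value mentioned in
$O_{i+1}$ is mentioned in $O_i$ or equals $d_i$.
\end{definition}

\begin{lemma}\label{lem:sound}
If $w$ has a tableau, then $w\models\sigma$.
\end{lemma}
\begin{proof}
We build an $\exists$-strategy from $V_0$ one position at a time. With each
path that has just arrived at position $i$, we associate an entry of $O_i$
whose variable is the end of the path and whose box contains the current
assignment. We extend the path by the move that (T1) gives for this entry.
After each exit, (T1) provides a link to a suitable entry of $O_{i+1}$.
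Finite plays are won because the moves are valid. An infinite play is a
concatenation of exits $\pi_1\pi_2\ldots$ and follows a chain of links with
priorities $\Omega(\pi_i)$, so it is won by (T2).
\end{proof}

\begin{lemma}\label{lem:complete}
If $w\models\sigma$, then $w$ has a tableau whose lists have at most
$N=nB^kC$ entries. If $\sigma$ is frugal, this tableau can be chosen
guess-free.
\end{lemma}
\begin{proof}
Goodness and rank of an entry of $O_i$ refer to position $i$ and to the
variable of the entry. We construct the lists inductively, maintaining two
invariants.
\begin{enumerate}
\item[(I1)] Every entry is good, and is plain if $\sigma$ is frugal.
\item[(I2)] Every entry $(V,\beta)$ of $O_i$ has a \emph{history}. This is a
path from $V_0$ to $V$ with $i-1$ $\X$-edges whose execution from
$(1,\bot^k)$ gives an assignment with the same base as $\beta$. The histories
of any two entries of $O_i$ split at a conjunction.
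\end{enumerate}
They hold for $O_1$ with the empty history.

Suppose that $O_i$ is given. For each entry $(V,\beta)$, with history $\eta$,
choose a strategy $s$ attaining $\rk(\beta)$. Its move is valid. For each
exit $\pi$, the strategy $s/\pi$ shows that the successor $(V',\beta')$ is
good at $i+1$, and Lemma~\ref{lem:rank}(i) gives
\begin{equation}\label{eq:progress}
 \rk(\beta')\lhd_{\Omega(\pi)}\rk(\beta).
\end{equation}
Give this successor the history $\eta\pi$. The list of all successors, with
repetitions, satisfies (I1). It also satisfies (I2). Indeed, two exits of one
move split at a conjunction, and by~\eqref{eq:crowded} a register that is not
crowded at $V'$ is either written by $\pi$ or not crowded at $V$.

Group the successors by variable and base. By Lemma~\ref{lem:values} there
are at most $nB^k$ groups. A group with at most $C$ members is put into
$O_{i+1}$ unchanged. A larger group is replaced by the set $\Gamma$ of
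Lemma~\ref{lem:cover} for its variable and base at position $i+1$. If
$\sigma$ is frugal, we retain only those boxes of $\Gamma$ that include the
box of some member of the group. There are fewer new entries than members, so
we can give the new entries the histories of distinct members. Invariant (I2)
refers only to the variable and the base of an entry, and is thus preserved.
So is (I1), and $O_{i+1}$ has at most $N$ entries.

We claim that for every successor $(V',\beta')$ and every $\theta\in\beta'$,
the list $O_{i+1}$ has an entry $(V',\kappa)$ with
\begin{equation}\label{eq:covered}
 \theta\in\kappa\qquad\text{and}\qquad\rk(\kappa)\le\rk(\beta').
\end{equation}
This is clear for an unchanged group. If all of $\Gamma$ is retained, it
follows from Lemma~\ref{lem:cover} and $\rk(\theta)\le\rk(\beta')$. In the
frugal case, choose $\theta^*\in\beta'$ whose values at the non-singleton
factors of $\beta'$ are not mentioned in $\Gamma$. Some $\kappa\in\Gamma$
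with $\rk(\kappa)\le\rk(\theta^*)\le\rk(\beta')$ contains $\theta^*$. Since
$\kappa$ is plain, its factors at these registers equal $\Dat$. Hence
$\beta'\subseteq\kappa$ and $\kappa$ is retained, which proves the claim. A
plain box that includes $\beta'$ mentions only values mentioned by $\beta'$,
so in the frugal case the construction is guess-free.

Finally, let $E_i$ consist of all $(a,c,a')$ such that the ranks of the two
entries satisfy $\rk(a')\lhd_c\rk(a)$. Then \eqref{eq:progress} and
\eqref{eq:covered} give (T1). Suppose that on some chain the greatest
priority $c$ occurring infinitely often is odd. From some point on, the ranks
along the chain never increase with respect to $\le_c$, and they decrease
strictly infinitely often. This is impossible, so (T2) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:to}]
We have $N=2^{O(nk)}$. A list of at most $N$ obligations is described by
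$K=Nkm$ data values together with a \emph{shape}. The shape gives the
variables and says, for each factor, whether it is a singleton or how many
values it excludes. There are at most $(n(m+2)^k+1)^N$ shapes. The automaton
keeps the shape of $O_i$ in its state and the values in its registers. On
reading $(b_i,d_i)$, it chooses $E_i$ and $O_{i+1}$ subject to (T1), and
fills unused registers with $d_i$.

Fix the two shapes, $b_i$ and $E_i$. Then (T1) is a first-order condition
over $(\Dat,=)$ on the old registers, $d_i$ and the new registers. By
quantifier elimination for an infinite set with equality, it is effectively a
Boolean combination of equalities. So it can be written as a rule of a GBRA.

Condition (T2) concerns the word $E_1E_2\ldots$ over a finite alphabet. A
B\"uchi automaton with $O(nN)$ states recognizes its violation by guessing a
chain, an odd priority $c$, and a point after which no greater priority
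occurs. A B\"uchi automaton with $t$ states can be complemented with
$2^{O(t\log t)}$ states~\cite{KV01}. We run the complement alongside the
automaton above and use its accepting states. By Lemmas~\ref{lem:sound}
and~\ref{lem:complete}, the resulting GBRA is equivalent to $\sigma$. It has
$2^{O(nk)}$ registers and $2^{2^{O(nk)}}$ states.

If $\sigma$ is frugal, we also require each new register value to be an old
one or the input value. Guess-free tableaux still give runs, so the language
does not change. Lemma~\ref{lem:noguess} then gives a BRA within the same
bounds.
\end{proof}

\begin{example}
In Example~\ref{ex:cover}, suppose that the inner $\G$ must hold under three
assignments $(d,e_1)$, $(d,e_2)$ and $(d,e_3)$, where the $e_j$ are distinct.
Every vertex cover of size at most two then contains $d$. The three
obligations can be replaced by one with the box $\{d\}\times\Dat$, which also
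absorbs every later obligation $(d,e)$. Lemma~\ref{lem:merge} makes this
inference for arbitrary weakly frugal systems and controls the rank of the
result.
\end{example}

Since GBRA are closed under intersection and have a decidable emptiness
problem, it is decidable whether a given BRA or GBRA accepts some word
satisfying a given weakly frugal system.

\section{Transformation from B\"uchi RA into frugal systems}

The converse direction is the construction of~\cite{TOSS24}, which we recall
to complete the equivalence.

\begin{theorem}\label{th:from}
Every BRA is equivalent to a frugal system. Hence frugal systems and BRA
define the same languages.
\end{theorem}
\begin{proof}
For each state $q$ take the equation
\[
 V_q=\bigvee_{(q,\phi,R)\to q'}\bigl(\phi\land\Down_R\X V_{q'}\bigr),
\]
where an empty disjunction is $\FF$. Give $V_q$ priority $2$ if $q$ is
accepting and $1$ otherwise. Let $V_{q_0}$ be the main variable, and delete
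unreachable variables. An $\exists$-strategy selects a sequence of rules, and
it wins exactly when this sequence forms an accepting run. As in
Example~\ref{ex:old}, no register is crowded. The second assertion follows
with Theorem~\ref{th:to}.
\end{proof}

\section{Optimality of the subclass and the transformation}

We first show that none of the forbidden patterns can be admitted.

\begin{definition}
A system $\sigma'$ is an \emph{unfolding} of $\sigma$ if there is a map $f$
from its variables to those of $\sigma$ that preserves the main variable and
the priorities, such that applying $f$ to the variables in $\sigma'(V)$ gives
$\sigma(f(V))$ for every $V$. \emph{Masking} an edge replaces the
corresponding occurrence of a variable $V$ by $V\land p$ or by
$V\lor\neg p$, where the atomic proposition $p$ may be new. A \emph{variant}
of $\sigma$ is obtained by finitely many unfoldings and maskings. A class of
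systems is \emph{robust} if it contains all variants of its members.
\end{definition}

Both operations are mild. Unfolding only duplicates equations, and masking
adds no temporal operator, freeze quantifier or data comparison. For example,
the systems in which one side of every conjunction reaches no $\X$-edge form
a robust class, and this class includes the guarded systems of
$\mufo$-calculus.

\begin{theorem}\label{th:max}
Let $\sigma$ be a system.
\begin{enumerate}
\item[(i)] $\sigma$ is frugal iff every variant of $\sigma$ is equivalent to
a BRA.
\item[(ii)] $\sigma$ is weakly frugal iff every variant of $\sigma$ is
equivalent to a GBRA.
\end{enumerate}
Hence the frugal (resp.\ weakly frugal) systems form the largest robust class
all of whose members are equivalent to BRA (resp.\ GBRA).
\end{theorem}
\begin{proof}
$(\Rightarrow)$ By Theorem~\ref{th:to}, it suffices to show that neither
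operation creates a pattern of a new type. The map $f$ sends a pattern of an
unfolding to a pattern of the same type. For masking, note that each of the
four initial edges of the forks of a pattern leads to a literal $\Up_r$ or
$\neg\Up_r$. So neither fork starts at the new connective, and bypassing this
connective gives a pattern of the same type in the original system.

$(\Leftarrow)$ Let $(\gamma,\pi,\lambda,\pi')$ be a pattern for a register
$r$, and let $\alpha$ be a path from $V_0$ to the start of $\gamma$. We build
a variant in which the input word can isolate this pattern.

Lay out copies of the five paths on new variables. The copy of $\alpha$ leads
from the new main variable to a variable $P$, that of $\gamma$ from $P$ to
$P$, that of $\pi$ from $P$ to a variable $Q$, that of $\lambda$ from $Q$ to
$Q$, and that of $\pi'$ from $Q$ to a literal. No other variables of the
copies are identified. Each new variable has the operator and the priority of
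its original. Any of its edges that is not on the copied paths is called a
\emph{side edge} and leads to the original target in $\sigma$. After deleting
unreachable variables, we have an unfolding of $\sigma$.

Next, mask every edge leaving a new conjunction or disjunction, each with its
own new proposition $p$. Use $V\lor\neg p$ below a conjunction and $V\land p$
below a disjunction. We say that the edge is \emph{on} at the positions where
$p$ holds. There the mask has no effect, and at other positions the edge
contributes the neutral element of its connective. Call this variant
$\sigma'$.

For $L,L'\ge1$, $j\in[L]$ and $l\in[L']$, put
\[
 t_j=1+|\alpha|+j|\gamma||\lambda|,\qquad
 t=t_L+|\pi|,\qquad t'_l=t+l|\lambda| .
\]
Here $|\gamma|,|\lambda|\ge1$ by guardedness. We choose the propositions of a
word as follows. Side edges are never on. At $P$, the edge into $\gamma$ is
on exactly before $t_L$, and the edge into $\pi$ exactly at
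$t_1,\ldots,t_L$. At $Q$, the edge into $\lambda$ is on exactly before
$t'_{L'}$, and the edge into $\pi'$ exactly at $t'_1,\ldots,t'_{L'}$.

On such a word, $\sigma'$ evaluates to a conjunction of $L$ branches. The
$j$-th branch traverses $\gamma$ at least once and enters $\pi$ at $t_j$.
Since $\gamma\pi$ writes $r$ and $\lambda\pi'$ keeps it, this branch writes
$r$ for the last time at position $t_j+\delta$, where $\delta\le|\pi|$ does
not depend on $j$. We put a data value $x_j$ there. The branch reaches $Q$ at
a position that is at most $t$ and congruent to $t$ modulo $|\lambda|$. It
therefore evaluates the final literal at each of the positions $t'_l+|\pi'|$,
where we put data values $y_l$. All remaining positions carry $\bot$. The
$x_j$ lie at positions up to $t$, and the $y_l$ lie after $t$. Depending on
the type of the pattern, the word satisfies $\sigma'$ iff
\[
 \F\Up:\ \forall j\,\exists l\ x_j=y_l,\qquad
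 \G\neg\Up:\ \forall j\,\forall l\ x_j\ne y_l,\qquad
 \F\neg\Up:\ \forall j\,\exists l\ x_j\ne y_l .
\]

Suppose that an automaton with $K$ registers is equivalent to $\sigma'$. Let
$L=K+1$, and let the $x_j$ be distinct and different from $\bot$. In each
case below the word satisfies $\sigma'$. Fix an accepting run, and call a
value \emph{absent} if no register holds it just after position $t$. Some
$x_j$ is absent.

For type $\F\Up$, take $L'=L$ and $y_l=x_l$. After position $t$, exchange
$x_j$ with an absent value that does not occur in the word. The result
violates $\sigma'$, contrary to Lemma~\ref{lem:swap}.

For type $\G\neg\Up$, take $L'=L$ and distinct new values $y_l$. Some $y_l$
is absent, and exchanging it with $x_j$ gives the same contradiction. Thus
for these two types, no GBRA is equivalent to $\sigma'$.

For type $\F\neg\Up$, suppose that the automaton is a BRA. Take $L'=1$ and a
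new value $y_1$. A BRA holds only $\bot$ and values that it has read, so
$y_1$ is absent. Exchanging it with $x_j$ again gives a contradiction.
\end{proof}

We next show that the number of registers in Theorem~\ref{th:to} is optimal
up to the constant in the exponent.

\begin{theorem}\label{th:lower}
For all $h\ge k\ge1$ there is a frugal system with $k$ registers and
$n=\Theta(h)$ variables such that every equivalent GBRA has at least
$\lfloor2^h/k\rfloor^k=2^{\Omega(nk)}$ registers.
\end{theorem}
\begin{proof}
Take the following system, where $j$ ranges over $[h]$, the main variable is
$S$, and all priorities are $0$:
\begin{align*}
 S&=(\neg p\lor\Down_1\X\cdots\Down_k\X\,W)\land\X S, &
 W&=(\neg p'\lor D_h)\land\X W,\\
 D_j&=D_{j-1}\lor\X W_j, &
 W_j&=(\neg p_j\lor D_{j-1})\land(p_j\lor\X W_j),\\
 D_0&=\Up_1\lor\cdots\lor\Up_k .
\end{align*}
It has no literal $\neg\Up_r$, and the only disjunctions on cycles are the
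formulas $p_j\lor\X W_j$. So it is frugal.

A \emph{record} is a segment of $k$ positions in which $p$ holds at the first
position. A \emph{block} is a segment of $2^h$ positions, with offsets
$0,\ldots,2^h-1$, in which $p'$ holds at offset $0$ and $p_j$ holds at the
odd multiples of $2^{j-1}$. No other propositions hold in these segments. By
induction on $j$, the variable $D_j$ holds at an offset divisible by $2^j$
iff $D_0$ holds at one of the $2^j$ positions starting there. Consider a word
consisting of records, then blocks, and then $(\emptyset,\bot)^\omega$. It
satisfies the system iff every record shares a data value with every block.

Let $g=\lfloor2^h/k\rfloor$. Choose distinct values, different from $\bot$,
called $x_{r,j}$ for $1\le r<k$ and $j\in[g]$, and $y_{v}$ for
$v\in[g]^k$. For each $v\in[g]^k$ take the record with values
\[
 x_{1,v_1},\ \ldots,\ x_{k-1,v_{k-1}},\ y_v .
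\]
For each $u\in[g]^{k-1}$ take a block that contains the values $x_{r,j}$ with
$j\ne u_r$ and the values $y_{(u,j)}$ with $j\in[g]$, and is padded with
$\bot$. These are at most $kg\le2^h$ values, so they fit.

If $v$ does not extend $u$, then record $v$ and block $u$ share some
$x_{r,v_r}$. If $v$ extends $u$, they share $y_v$ and nothing else. Thus the
word satisfies the system. Suppose that in an accepting run some $y_v$ is in
no register after the last record. Exchange it in all blocks with a value
that occurs neither in the word nor in the registers at that point. The new
word violates the system, contrary to Lemma~\ref{lem:swap}. Hence the
registers hold all $g^k$ values $y_v$.
\end{proof}

The transformation of~\cite[Theorem~1]{TOSS24} turns a system of
$\mufo$-calculus into a BRA with the same registers. The lower bound
therefore applies to that calculus as well. Taking $k=h$, we obtain frugal
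systems with $n$ equations for which every equivalent system of
$\mufo$-calculus uses $2^{\Omega(n^2)}$ registers.

\section{Conclusion}

We have extended the equivalence between $\mufo$-calculus and B\"uchi RA to
frugal systems, which allow conjunctions of temporal formulas, arbitrary
alternation of fixed points, and unboundedly many pending data values. Among
the classes of guarded future-time systems closed under unfolding and
masking, this is the largest one that can be transformed into B\"uchi RA.
Weakly frugal systems play the same role for automata with guessing. In both
cases the worst-case number of registers is $2^{\Theta(nk)}$, in the range of
$n$ and $k$ covered by Theorem~\ref{th:lower}.

We have not determined the optimal number of states. It also remains to find
the corresponding patterns for ordered data and for logics with past
operators.

\end{document}
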